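# Ordered Factor Transport: The Optimal Trade-off between Aggregation Fidelity and Factor Continuity in Heterogeneous Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous federated LoRA, the server factors an aggregated update $X$ and sends each client as many leading components as its rank allows. The singular value decomposition (SVD) makes every such prefix optimal, but its factors can jump under an arbitrarily small change of $X$. We determine the trade-off between these two effects up to an absolute constant. For every $\varepsilon\in(0,1]$, the server can maintain one factorization $X=BA$ whose prefixes are all $(1+\varepsilon)$-optimal in every unitarily invariant norm, and whose factors satisfy
$$\|B'-B\|_F^2+\|A'-A\|_F^2\le \frac{C}{\varepsilon}\,\|X'-X\|_*$$
in every round. The constant $C$ does not depend on the dimension, the ranks, the condition number, or any spectral gap. The factor $1/\varepsilon$ is necessary even for a server that knows the future. Memory is also necessary: no continuous memoryless rule has a finite approximation ratio unless its factors are as wide as the stacked uploads or the full matrix.

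## 1 Introduction

Low-Rank Adaptation (LoRA) writes a weight update as a product $BA$ of two thin factors (Hu et al., 2022). In federated fine-tuning, clients upload such factors and the server returns a compact global adapter. The server has two goals. The returned product should be close to the average of the client products. The returned factors should also be close to those of the previous round, because local training and optimizer states are tied to them.

Jeon et al. (2026) observe empirically that these goals conflict. Averaging the factors gives small initialization error and large aggregation error, and truncated SVD does the reverse. Their method, FedPA-LoRA, avoids the conflict by never overwriting local factors. It uses the truncated SVD only as a regularization reference, which can itself jump between rounds. This leaves a basic question open: is the conflict a defect of existing rules, and if not, what does continuity cost?

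Rank heterogeneity makes the question hard. With one common rank, the server may rotate the SVD factors freely to match the previous ones. With several ranks, each prefix of the global factors is an adapter for some client, and a rotation can ruin it. Classical perturbation theory needs a spectral gap at every rank in use, and training provides no such gaps.

**Contributions.** We answer the question for arbitrary sequences of updates.

- We prove a gap-free perturbation theorem for nested factorizations (Theorem 1). All prefixes remain $(1+\varepsilon)$-optimal, while the squared factor movement in each round is $O(\|X'-X\|_*/\varepsilon)$. Up to an additive tolerance, the update takes polynomial time (Proposition 1).
- We show that the factor $1/\varepsilon$ cannot be improved (Theorem 2).
- We show that continuous memoryless rules fail at every width below stacking. If only the product must be continuous, the best approximation ratio at rank $R$ is exactly $\sqrt{R+1}$ (Theorem 3).

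## 2 Related Work

### 2.1 Federated LoRA

***(i)* Factor-wise aggregation** is used by FedIT (J. Zhang et al., 2024) and, with zero padding, by HetLoRA (Cho et al., 2024). LoRA-FAIR (Bian et al., 2025) adds a server-side correction, and FedRot-LoRA (H. Zhang et al., 2026) adds a Procrustes alignment. These rules carry no approximation ratio for the aggregated product. ***(ii)* Spectral reconstruction** is used by FlexLoRA (Bai et al., 2024), FedPA-LoRA (Jeon et al., 2026), and RBLA+ (Chen et al., 2026). It gives optimal prefixes without controlling their movement. ***(iii)* Stacking**, as in FLoRA (Wang et al., 2024), is exact and continuous, but its width is the sum of the client ranks.

### 2.2 Stability of Low-Rank Factorizations

Standard bounds for singular subspaces, truncations, and factors depend on an absolute gap (Wedin, 1972), a relative gap (Simchowitz et al., 2023), or the smallest nonzero singular value (Tu et al., 2016). Drineas and Ipsen (2018) show that the approximation *error* is stable without a gap. The inequality of Powers and Størmer (1970) gives a gap-free bound for square roots of positive semidefinite matrices, with no guarantee for prefixes.

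The closest work is consistent low-rank approximation (Woodruff and Zhou, 2026). It bounds the movement of a rank-$k$ subspace under row arrivals and other rank-one updates, for a single $k$ and the Frobenius error. Those bounds do not vanish with the size of the update and do not concern factors. Liu and Barber (2018) prove a related limitation of continuous sparse thresholding operators.

**Our work.** We control the factors themselves, for all ranks and norms at once. The bound holds in each round for updates of any rank, and it is linear in the size of the update. To our knowledge, no earlier gap-free result controls nested factors.

## 3 Motivating Example

At round $t$, client $i\in\{1,\dots,N\}$ uploads $B_i^{(t)}\in\mathbb R^{d\times r_i}$ and $A_i^{(t)}\in\mathbb R^{r_i\times d}$. The ideal update
$$X^{(t)}=\frac1N\sum_{i=1}^N B_i^{(t)}A_i^{(t)}$$
has rank at most $p=\sum_i r_i$. Square layers only simplify notation, and the upper bounds hold verbatim for rectangular ones.

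For a pair $Z=(B,A)$, we put $\|Z\|_F^2=\|B\|_F^2+\|A\|_F^2$. Its *width* is the number of columns of $B$. Its *prefix* $Z_{[k]}=(B_{[k]},A_{[k]})$ consists of the first $k$ columns of $B$ and the first $k$ rows of $A$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in nonincreasing order, and singular values are padded with zeros.

### 3.1 Factor Jumps

Suppose two rank-one clients change the ideal update from $\operatorname{diag}(1+\delta,1)$ to $\operatorname{diag}(1-\delta,1)$. The leading singular direction switches from $e_1$ to $e_2$. Both the rank-one SVD prefix and its product move by a constant, however small $\delta$ is.

### 3.2 Aggregation Mismatch

Suppose instead that the server aligns the full SVD factors with the previous ones. As the update drifts on to $\operatorname{diag}(\delta,1)$, the factors remain $B=A=X^{1/2}$. The rank-one prefix then has error $1$, while the optimum is $\delta$. Re-sorting only when the error becomes large brings the jumps back.

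The server therefore has to exchange components gradually. In higher dimension, many exchanges are under way at once, on different scales and in non-orthogonal directions. None of them may spoil another prefix.

## 4 Proposed Method: Ordered Factor Transport

### 4.1 Ordered Factorizations

A factorization $X=BA$ of width $p$ is *balanced* if $B^\top B=AA^\top$. We call this common matrix $H$ its *Gram matrix*. The eigenvalues of $H$ are $\sigma_1(X),\dots,\sigma_p(X)$. A balanced factorization is *$\varepsilon$-ordered* if
$$H^2\preceq(1+\varepsilon)^2\,\Sigma(X)^2,\qquad \Sigma(X)=\operatorname{diag}(\sigma_1(X),\dots,\sigma_p(X)).\tag{1}$$
For $\varepsilon=0$, this forces $H=\Sigma(X)$ and gives the balanced SVD.

### 4.2 Alignment and Reordering

The server starts from $X^{(0)}=0$ and $Z^{(0)}=0$. It stores one pair of width $p$, which has the size of the stacked uploads.

**Algorithm 1 (one round).** The input is an $\varepsilon$-ordered pair $(B,A)$ and a new update $X'$.

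1. Compute a balanced factorization $(\tilde B,\tilde A)$ of $X'$ of width $p$, for instance by reduced QR and core SVD.
2. Rotate it so that $B^\top\tilde B+A\tilde A^\top$ is symmetric positive semidefinite. This is the Procrustes alignment. Let $\tilde H$ be the resulting Gram matrix.
3. Choose an orthogonal $Q$ that minimizes $\operatorname{tr}\tilde H(I-Q)$ subject to $(Q^\top\tilde HQ)^2\preceq(1+\varepsilon)^2\Sigma(X')^2$.
4. Store $(B',A')=(\tilde BQ,\,Q^\top\tilde A)$ and send each client its prefix.

Step 3 is feasible, since $Q$ may be a sorted eigenbasis of $\tilde H$.

### 4.3 Trade-off Analysis

**Theorem 1 (Gap-free transport of nested factors).** *Let $0<\varepsilon\le1$, and let $(B,A)$ be an $\varepsilon$-ordered factorization of $X$ of width $p$.*

*(a) For all $0\le k\le p$ and $j\ge1$,*
$$\sigma_j\big(X-B_{[k]}A_{[k]}\big)\le(1+\varepsilon)\,\sigma_{k+j}(X).$$
*Hence every prefix has at most $1+\varepsilon$ times the error of the best rank-$k$ approximation, in every unitarily invariant norm.*

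*(b) For every $X'$ of rank at most $p$, Algorithm 1 returns an $\varepsilon$-ordered factorization $(B',A')$ of $X'$ with*
$$\|B'-B\|_F^2+\|A'-A\|_F^2\le\frac{5400}{\varepsilon}\,\|X'-X\|_* .$$

Part (b) preserves the same $\varepsilon$, so it can be iterated indefinitely, even when each update depends on the earlier outputs. We have not optimized the constant.

**Corollary 1 (Federated guarantees).** *Let $Z^{(t)}$ be the global factors produced by Algorithm 1. In every round, each client's prefix is $(1+\varepsilon)$-optimal for $X^{(t)}$, and the following bounds hold.*

*(a) If client $i$ starts round $t$ from $Z^{(t-1)}_{[r_i]}$ and ends at $Z_i^{(t)}$, its next initialization mismatch satisfies*
$$\big\|Z^{(t)}_{[r_i]}-Z_i^{(t)}\big\|_F\le\big\|Z_i^{(t)}-Z^{(t-1)}_{[r_i]}\big\|_F+74\sqrt{\|X^{(t)}-X^{(t-1)}\|_*/\varepsilon}.$$

*(b) Suppose instead that clients follow FedPA-LoRA. They start from $B_i=0$, keep their factors, and take $\tau$ stochastic gradient steps of size $\eta$ per round on their loss plus $\frac\lambda2\|B_iA_i-B_{[R_i]}A_{[R_i]}\|_F^2$, with $R_i\le p$. Assume, as Jeon et al. do, that the weight-space task gradients and the local factors $A_i,B_i$ have Frobenius norms at most $G_f$, $C_A$, and $C_B$. Then*
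$$\|Z^{(t)}-Z^{(t-1)}\|_F^2\le\frac{5400\,\eta\tau}{\varepsilon}\,(G_f+2\lambda C_AC_B)(C_A^2+C_B^2).$$

With $\varepsilon=\sqrt{\eta\tau}$, both the excess aggregation error and the movement of all references vanish as $\eta\tau\to0$. Section 3.1 shows that exact SVD has no such guarantee.

Step 3 is a nonconvex problem on $p\times p$ matrices. Its global optimum is not needed.

**Proposition 1 (Polynomial time).** *Suppose $\|X^{(t)}\|\le1$ for all $t$, and let $0<\xi\le1$. Count real arithmetic operations, and spectral decompositions and exponentials of $p\times p$ matrices, at unit cost. There is a rule with cost $O(dp^2)+\operatorname{poly}(p,1/\varepsilon,1/\xi)$ per round such that, for all $t,k,j$,*
$$\sigma_j\big(X^{(t)}-B^{(t)}_{[k]}A^{(t)}_{[k]}\big)\le(1+\varepsilon)\sigma_{k+j}(X^{(t)})+2\xi,$$
$$\|Z^{(t)}-Z^{(t-1)}\|_F^2=O\big(\|X^{(t)}-X^{(t-1)}\|_*/\varepsilon+\xi\big).$$

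The proof of Theorem 1 has three parts. Lemma 1 shows that alignment changes both the factors and the Gram matrix little. Lemma 2, the main step, bounds the Lagrange multiplier of constraint (1) on each narrow spectral window. First-order optimality cannot give such a bound, because the constraint has saddle points at unsorted diagonal matrices. We show that a large multiplier permits either an improving second-order rotation or an improving product of two reflections. Lemma 3 then integrates the multiplier along the segment between the two Gram matrices. The complete proofs are in Appendices A and C.

## 5 Lower Bounds

### 5.1 Dependence on the Accuracy

**Theorem 2 (The factor $1/\varepsilon$ is necessary).** *Let $\varepsilon>0$, $X=\operatorname{diag}(1+16\varepsilon,1)$, and $X'=\operatorname{diag}(1,1+16\varepsilon)$, padded with zeros. Let $ba^\top$ and $b'a'^\top$ be $(1+\varepsilon)$-optimal rank-one approximations of $X$ and $X'$ in the Frobenius norm. Then*
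$$\|b'-b\|^2+\|a'-a\|^2\ge\frac{1}{40\,\varepsilon}\,\|X'-X\|_* .$$

Alternating $X$ and $X'$ forces this cost in every round. The bound thus covers offline, randomized, unbalanced, and amortized rules. The nuclear norm is also the right measure of change, since every factorization of $X'$ is at squared distance at least $2\|X'\|_*$ from the zero pair.

### 5.2 Memoryless Rules

A rule is *memoryless* if its output depends only on the current uploads. Its *ratio at rank $R$* is the least $\alpha$ such that, for all uploads, its Frobenius error is at most $\alpha$ times that of the best rank-$R$ approximation.

**Theorem 3 (Memory is necessary).** *Let $1\le R<\min\{p,d\}$.*

*(a) Every memoryless rule that returns continuous factors of width $R$ has infinite ratio. For some uploads whose ideal update has rank one, its error is at least that of the zero adapter.*

*(b) Among memoryless rules that return a continuous product of rank at most $R$, the best ratio is exactly $\sqrt{R+1}$.*

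Part (a) covers factor averaging and every continuous correction of it. Its width condition is sharp, as stacking and the factorization $X\cdot I$ show. A memoryless rule obeying the movement bound of Theorem 1, with any constant, would be continuous. Algorithm 1 avoids the obstruction because its output depends on the path by which the update was reached. Both theorems are proved in Appendix B.

## 6 Conclusion

The tension between aggregation fidelity and factor continuity is unavoidable, and its optimal rate is $\Theta(1/\varepsilon)$. Serving all ranks in all unitarily invariant norms costs only a constant factor more than serving one rank-one client in the Frobenius norm. Our results concern the server step and make no claim about downstream accuracy. The algorithm of Proposition 1 is not tuned for practice, and a fast solver for the reordering step remains to be found.

# Appendices

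- **A.** Proofs of Theorem 1 and Corollary 1.
- **B.** Proofs of the lower bounds.
- **C.** Complexity analysis.

## A Trade-off Analysis

### A.1 Preliminaries

We write $\langle S,T\rangle=\operatorname{tr}S^\top T$ and $[S,T]=ST-TS$. For symmetric $S$, let $S_+$ be its positive part, $n_+(S)$ its number of positive eigenvalues, and $\Lambda(S)$ the diagonal matrix of its sorted eigenvalues. We use four standard facts.

**(F1)** If $S\preceq T$, then $\lambda_j(S)\le\lambda_j(T)$. If also $S\succeq0$, then $S^{1/2}\preceq T^{1/2}$. For all symmetric $S,T$, we have $\|\Lambda(S)-\Lambda(T)\|_*\le\|S-T\|_*$ (Bhatia, 1997).

**(F2)** Suppose the first block row and the first block column of a $2\times2$ block matrix are given, and each has norm at most $c$. Then the remaining block can be chosen so that the whole matrix has norm at most $c$ (Parrott, 1978).

**(F3)** If $\Gamma$ is symmetric and $\nu$ is not one of its eigenvalues, then
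$$n_+(\Gamma+YY^\top-\nu I)=n_+(\Gamma-\nu I)+n_+\big(Y^\top(\nu I-\Gamma)^{-1}Y-I\big).$$
This follows by computing the inertia of $\begin{pmatrix}\Gamma-\nu I&Y\\Y^\top&-I\end{pmatrix}$ from its two Schur complements.

**(F4)** The functions $f(u)=\operatorname{sech}u$ and $f(u)=u/\sinh u$ are characteristic functions of probability distributions (Bhatia, 2007, Chapter 5). For real $v_i$, entrywise multiplication by $(f(v_i-v_j))_{ij}$ is therefore an average of unitary conjugations and does not increase the spectral norm.

### A.2 Alignment

The first inequality below is a rectangular form of the Powers–Størmer inequality.

**Lemma 1 (Alignment).** *Let $X=BA$ and $\tilde X=\tilde B\tilde A$ be balanced, with Gram matrices $H$ and $\tilde H$. Suppose $C=B^\top\tilde B+A\tilde A^\top$ is symmetric positive semidefinite. Then*
$$\|\tilde B-B\|_F^2+\|\tilde A-A\|_F^2\le2\|\tilde X-X\|_*,\qquad\|\tilde H-H\|_*\le\|\tilde X-X\|_* .$$

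*Proof.* Let $\bar B=(B+\tilde B)/2$ and $\Delta_B=\tilde B-B$, and define $\bar A,\Delta_A$ in the same way. Then $\tilde X-X=\Delta_B\bar A+\bar B\Delta_A$. Expanding, and using balance and $C=C^\top$, gives
$$\bar B^\top\Delta_B=\Delta_A\bar A^\top,\qquad 4\bar A\bar A^\top-\Delta_B^\top\Delta_B=4\bar B^\top\bar B-\Delta_A\Delta_A^\top=2C\succeq0 .$$
Consider the equations $W\bar A^\top=\Delta_B$ and $\bar B^\top W=\Delta_A$. They prescribe one block column and one block row of $W$. The second identity shows that both are well defined and have norm at most $2$. The first shows that they agree on their common block. By (F2), there is a solution with $\|W\|\le2$.

Take an SVD $W=\sum_iw_iu_iv_i^\top$, and put $s_i=\|\bar Av_i\|^2+\|\bar B^\top u_i\|^2$. Then
$$\sum_iw_is_i=\sum_iu_i^\top(\tilde X-X)v_i\le\|\tilde X-X\|_* .$$
The first claim follows from $\|\Delta_B\|_F^2+\|\Delta_A\|_F^2=\sum_iw_i^2s_i$. For the second, $\tilde H-H=\bar B^\top\Delta_B+\Delta_B^\top\bar B$, and
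$$\|\bar B^\top\Delta_B\|_*\le\sum_iw_i\|\bar B^\top u_i\|\,\|\bar Av_i\|\le\tfrac12\sum_iw_is_i.\qquad\square$$

### A.3 Bounded Multipliers

In the next lemma, $\Gamma$ is a squared Gram matrix, $S$ is the slack of the constraint, $M$ is its multiplier, and $G$ is the gradient of the movement cost.

**Lemma 2 (Multiplier bound).** *Let $0<\varepsilon\le1$, $\Gamma\succ0$, and $S,M\succeq0$ with $MS=0$. Suppose $\lambda_j(\Gamma+S)\ge(1+\varepsilon)^2\lambda_j(\Gamma)$ for all $j$. Let $G=\Gamma^{1/2}F$ with $\|F\|\le1$. Suppose that, for some $L<\infty$,*
$$\langle G,U-I\rangle+\langle M,W\rangle+L\|W\|_F^2\ge0\tag{2}$$
*whenever $U$ is orthogonal, $W$ is symmetric, and $U^\top\Gamma U\preceq\Gamma+S+W$. Then*
$$\Omega:=[\Gamma,M]=-\tfrac12(G-G^\top).\tag{3}$$
*Moreover, for every $\theta>0$, the spectral projector $P$ of $\Gamma$ for $[(1-\frac\varepsilon8)\theta,(1+\frac\varepsilon8)\theta]$ satisfies*
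$$\sqrt\theta\,\|PMP\|\le100/\varepsilon .\tag{4}$$

*Proof.* For skew-symmetric $K$, take $U=e^{sK}$ and $W=U^\top\Gamma U-\Gamma$ in (2). Differentiating at $s=0$ gives
$$\langle G,K\rangle=-\langle M,[\Gamma,K]\rangle,\tag{5}$$
which is equivalent to (3).

The hypotheses are preserved under $(\Gamma,S,M,G)\mapsto(\Gamma/\theta,\,S/\theta,\,\sqrt\theta M,\,G/\sqrt\theta)$. We may therefore assume $\theta=1$. Put $\rho=\varepsilon/2$ and $\mu=\|PMP\|$, and suppose for contradiction that $\mu\rho>50$. Choose a unit vector $x$ in the range of $P$ with $PMx=\mu x$.

Let $I_0\subset I_1\subset I_2$ be the closed intervals centered at $1$ with radii $\rho/4$, $\rho/2$, and $\rho$. Thus $P$ is the projector for $I_0$. Let $P_o$ be the spectral projector of $\Gamma$ for the complement of $I_2$. Inverses below are taken on the invariant subspace on which they act.

**Step 1: The off-diagonal block.** The block $M_o=P_oMP$ satisfies
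$$(\Gamma-I)M_o=P_o\Omega P+M_o(\Gamma-I)P.\tag{6}$$
We have $\|(\Gamma-I)^{-1}P_o\|\le1/\rho$ and $\|\Gamma^{1/2}(\Gamma-I)^{-1}P_o\|\le\sqrt{3/2}/\rho$. Also $\|\Gamma^{1/2}P\|\le\sqrt{9/8}$. Equations (3) and (6) give $\|M_o\|\le1.15/\rho+\|M_o\|/4$, so
$$\|M_o\|\le2/\rho.\tag{7}$$

**Step 2: A direction of slack.** Let $m\ge1$ be the number of eigenvalues of $\Gamma$ in $I_2$. Choose $\nu_*\in(1+\rho,1+\varepsilon)$ so that $\Gamma$ has no eigenvalue in $(1+\rho,\nu_*]$. Since $(1+\varepsilon)^2(1-\rho)\ge1+\varepsilon>\nu_*$, the eigenvalue hypothesis gives
$$n_+(\Gamma+S-\nu_*I)\ge n_+(\Gamma-\nu_*I)+m.$$
By (F3), the form $S^{1/2}(\nu_*I-\Gamma)^{-1}S^{1/2}-I$ is positive definite on a subspace of dimension $m$. Requiring $(I-P_o)S^{1/2}y$ to be a multiple of $x$ imposes $m-1$ linear conditions on $y$. Some unit vector $y$ in that subspace satisfies them. Then $z=S^{1/2}y$ has the properties
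$$z=\beta x+z_o,\quad z_o=P_oz,\quad zz^\top\preceq S,\quad Mz=0,\quad z^\top(\nu_*I-\Gamma)^{-1}z>1.\tag{8}$$

For $\nu\in[1-\rho,\nu_*]$, define
$$w_\nu=(\nu I-\Gamma)^{-1}z_o,\qquad h(\nu)=\langle z_o,w_\nu\rangle,\qquad\omega=\|w_1\|.$$
The function $h$ is nonincreasing, and
$$\|\Gamma^{1/2}w_\nu\|^2=\nu\|w_\nu\|^2-h(\nu).\tag{9}$$
The last inequality in (8) gives $h(1+\rho)\ge h(\nu_*)>1-4\beta^2/(3\rho)$.

Let $\nu\in I_1$ and $a\notin I_2$. Then $\frac12|1-a|\le|\nu-a|\le\frac32|1-a|$ and $|1+\rho-a|\le2|1-a|$. The three differences have the same sign, so
$$\frac1{\nu-a}-\frac1{1+\rho-a}=\frac{1+\rho-\nu}{(\nu-a)(1+\rho-a)}\ge\frac{\rho}{6(1-a)^2}.$$
Summing over the spectral decomposition of $z_o$ yields
$$\|w_\nu\|\le2\omega,\qquad h(\nu)\ge1+\frac{\rho\omega^2}6-\frac{4\beta^2}{3\rho}\qquad(\nu\in I_1).\tag{10}$$

**Step 3: The coefficient $\beta$ is small.** From $\langle Mx,z\rangle=0$, $z_o=(I-\Gamma)w_1$, and (6), we obtain
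$$\beta\mu=\langle(\Gamma-I)M_ox,w_1\rangle=\langle\Omega x,w_1\rangle+\langle M_o(\Gamma-I)x,w_1\rangle .$$
By (9) and (10), $\|\Gamma^{1/2}w_1\|\le\omega+2|\beta|/\sqrt{3\rho}$. Using (3) and (7),
$$|\beta|\mu\le\tfrac12\big(\|\Gamma^{1/2}w_1\|+\sqrt{9/8}\,\omega\big)+\tfrac12\omega\le1.54\,\omega+|\beta|/\sqrt{3\rho}.$$
Since $\mu\rho>50$, this gives $|\beta|\le\rho\omega/25$. In particular $\omega>0$, because $z\ne0$. Substituting into (10) and (9),
$$h(\nu)-1\ge\rho\omega^2/7,\qquad\|\Gamma^{1/2}w_\nu\|^2\le\tfrac54\|w_\nu\|^2\qquad(\nu\in I_1).\tag{11}$$
Vectors $v$ in the range of $P$ also satisfy $\|\Gamma^{1/2}v\|^2\le\frac54\|v\|^2$. We will combine these bounds with the inequality
$$|\langle G,Y^2\rangle|\le\|\Gamma^{1/2}Y\|_F\,\|Y\|_F,\tag{12}$$
which holds for every square matrix $Y$.

**Step 4: If $\beta=0$, a small rotation violates (2).** Write $x=\sum_jx_je_j$, where the $e_j$ are orthonormal eigenvectors of $\Gamma$ with eigenvalues $a_j\in I_0$. Put
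$$K=\sum_jx_j\big(w_{a_j}e_j^\top-e_jw_{a_j}^\top\big).$$
Since $z=z_o$, we have
$$[\Gamma,K]=-zx^\top-xz^\top,\qquad Kz=-\sum_jx_jh(a_j)e_j.$$
Also $\|K\|_F^2\le8\omega^2$ and $\|\Gamma^{1/2}K\|_F^2\le\frac54\|K\|_F^2$. Hence $|\langle G,K^2\rangle|\le9\omega^2$ by (12).

Let $U_s=e^{sK}$ and
$$W_s=U_s^\top\Gamma U_s-\Gamma-s[\Gamma,K]+s^2xx^\top=s^2\big(xx^\top+\tfrac12[[\Gamma,K],K]\big)+O(s^3).$$
The pair $(U_s,W_s)$ is admissible in (2), because
$$s[\Gamma,K]-s^2xx^\top=zz^\top-(z+sx)(z+sx)^\top\preceq S.$$
Since $Mz=0$ and $PMx=\mu x$,
$$\tfrac12\langle M,[[\Gamma,K],K]\rangle=\langle Kz,Mx\rangle=-\mu\sum_jx_j^2h(a_j).$$
Thus $\langle M,W_s\rangle\le-s^2\mu\rho\omega^2/7+O(s^3)$ by (11). Averaging (2) over $s$ and $-s$ gives
$$0\le s^2\omega^2\,(9/2-\mu\rho/7)+O(s^3),$$
which contradicts $\mu\rho>50$.

**Step 5: If $\beta\ne0$, two reflections violate (2).** Let $\Gamma_1=\Gamma+zz^\top$. The range $\mathcal V$ of $P+P_o$ contains $z$, so it is invariant under both $\Gamma$ and $\Gamma_1$. Let $P_1$ be the spectral projector of $\Gamma_1|_{\mathcal V}$ for $I_1$, extended by zero. At either endpoint $\nu$ of $I_1$,
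$$z^\top(\nu I-\Gamma)^{-1}z\ge h(\nu)-4\beta^2/\rho>1 .$$
So $\nu$ is not an eigenvalue of $\Gamma_1|_{\mathcal V}$. By (F3), $\Gamma_1|_{\mathcal V}$ has exactly one more eigenvalue above $\nu$ than $\Gamma|_{\mathcal V}$. Therefore $\operatorname{rank}P_1=\operatorname{rank}P$.

Let $y_a$ be orthonormal eigenvectors of $\Gamma_1$ spanning the range of $P_1$, with eigenvalues $\nu_a\in I_1$. Put $c_a=\langle z,y_a\rangle$ and $c^2=\sum_ac_a^2$. The equation $(\nu_aI-\Gamma)y_a=c_az$ gives
$$P_oy_a=c_aw_{\nu_a},\qquad\beta\langle x,y_a\rangle=-c_a\,(h(\nu_a)-1).\tag{13}$$
Write $Y=P-P_1=P(I-P_1)-(I-P)P_1$. The two terms have orthogonal ranges. They have equal Frobenius norms because $P$ and $P_1$ have equal ranks. By (13), $(I-P)P_1=\sum_ac_aw_{\nu_a}y_a^\top$. Equations (10)–(12) now give
$$\|Y\|_F^2\le8c^2\omega^2,\qquad|\langle G,Y^2\rangle|\le9c^2\omega^2 .$$
Moreover $c>0$, since
$$0<|\beta|=\|Pz\|\le\|P_1z\|+\|Y\|_F\|z\|\le c\,(1+3\omega\|z\|).\tag{14}$$

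Set $U=(I-2P)(I-2P_1)$. The first reflection commutes with $\Gamma$ and the second with $\Gamma_1$. Hence $U^\top\Gamma U\preceq\Gamma_1\preceq\Gamma+S$, and (2) applies with $W=0$.

We have $U-I=-2Y^2+2[P,P_1]$ and $[\Gamma,[P,P_1]]=-[P,[zz^\top,P_1]]$. Using (5), $Mz=0$, and (13),
$$\tfrac12\langle G,[P,P_1]\rangle=\langle MPz,P_1z\rangle=\sum_ac_a^2\Big(\beta\langle M_ox,w_{\nu_a}\rangle-\mu\,(h(\nu_a)-1)\Big)\le c^2\omega^2\Big(\frac4{25}-\frac{\mu\rho}7\Big).$$
Consequently,
$$0\le\langle G,U-I\rangle\le c^2\omega^2\Big(18+\frac{16}{25}-\frac{4\mu\rho}7\Big)<0 .$$
Both cases are impossible, so $\mu\le50/\rho=100/\varepsilon$. $\square$

### A.4 Reordering

**Lemma 3 (Reordering).** *Let $0<\varepsilon\le1$ and $H_0,H_1\succeq0$, with $H_0^2\preceq(1+\varepsilon)^2\Lambda(H_0)^2$. Put $\Delta=\|H_1-H_0\|_*$. There is an orthogonal $Q$ with*
$$(Q^\top H_1Q)^2\preceq(1+\varepsilon)^2\Lambda(H_1)^2,\qquad\operatorname{tr}H_1(I-Q)\le1296\,\Delta/\varepsilon .$$

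*Proof.* Replacing each $H_i$ by $(H_i^2+\xi^2I)^{1/2}$ preserves the hypothesis. By compactness of the orthogonal group, we may thus assume $H_0,H_1\succeq\xi I$ with $\xi>0$.

For $s\in[0,1]$, let $H_s=(1-s)H_0+sH_1$ and $D_s=(1+\varepsilon)\Lambda(H_s)$. For $\delta>0$, define
$$J(s,Q)=\operatorname{tr}H_s(I-Q)+\frac1{2\delta}\big\|(Q^\top H_s^2Q-D_s^2)_+\big\|_F^2,\qquad V(s)=\min_{Q^\top Q=I}J(s,Q).\tag{15}$$
Both terms of $J$ are nonnegative, and $V(0)=0$. The functions $V$ and $D_s$ are Lipschitz in $s$.

**Step 1: The derivative of $V$.** Fix $s\in(0,1)$ at which $V$ and $D_s$ are differentiable, and let $Q$ be a minimizer. Write
$$H=Q^\top H_sQ,\qquad\dot H=Q^\top(H_1-H_0)Q,\qquad\Gamma=H^2,\qquad D=D_s=\operatorname{diag}(d_j).$$
Split $\Gamma-D^2=\delta M-S$ into its positive and negative parts. Since $V\le J(\cdot,Q)$ with equality at $s$,
$$V'(s)=\operatorname{tr}(H_1-H_0)(I-Q)+\langle HM+MH,\dot H\rangle-2\sum_jd_jM_{jj}\,\dot d_j .\tag{16}$$
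The first term is at most $2\Delta$. By (F1), $\sum_j|\dot d_j|\le2\Delta$.

Lemma 2 applies with $G=-HQ^\top$. Indeed, $\Gamma+S=D^2+\delta M\succeq D^2$ gives the eigenvalue hypothesis. If $U^\top\Gamma U\preceq\Gamma+S+W$, then (F1) gives $\|(U^\top\Gamma U-D^2)_+\|_F\le\|\delta M+W\|_F$. So $J(s,QU)\ge J(s,Q)$ implies (2) with $L=1/(2\delta)$. We obtain (4) and
$$[\Gamma,M]=\tfrac12(HQ^\top-QH).\tag{17}$$

**Step 2: From windows to a global bound.** In Steps 2 and 3, we use an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Let $u_{ij}=\frac12\log(h_i/h_j)$, and write $f(u)\circ Y$ for the matrix $(f(u_{ij})Y_{ij})$. Let $Q^{\rm s}$ and $Q^{\rm a}$ be the symmetric and skew-symmetric parts of $Q$. Define
$$\Xi=HM+MH-\tfrac12Q^{\rm s},\qquad\Theta=\operatorname{sech}(u)\circ\Xi=2H^{1/2}MH^{1/2}-\tfrac12\operatorname{sech}(u)\circ Q^{\rm s}.$$
Since $\tanh u_{ij}=(h_i-h_j)/(h_i+h_j)$, equation (17) reads
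$$\tanh(u)\circ\Xi=\sinh(u)\circ\Theta=-\tfrac12Q^{\rm a}.\tag{18}$$
Hence $[\log H,\Theta]=-(u/\sinh u)\circ Q^{\rm a}$, which has norm at most $1$ by (F4).

We now average over sliding windows, as in the IMS localization method of spectral theory. Let $\ell=\varepsilon/8$. Let $\phi(v)=\sqrt{2/\ell}\cos(\pi v/\ell)$ for $|v|\le\ell/2$, and let $\phi$ vanish elsewhere. Then $\|\phi\|_{L^2}=1$ and $\|\phi'\|_{L^2}=\pi/\ell$. With the unitary Fourier transform $\hat\phi$, Plancherel's theorem gives
$$\bar\Theta:=\int\phi(\log H-vI)\,\Theta\,\phi(\log H-vI)\,dv=\int|\hat\phi(y)|^2\,H^{\mathrm iy}\,\Theta\,H^{-\mathrm iy}\,dy .$$
The second expression and the commutator bound yield
$$\|\Theta-\bar\Theta\|\le\int|y|\,|\hat\phi(y)|^2dy\le\pi/\ell\le26/\varepsilon .$$
Each window in the first expression involves eigenvalues of $\Gamma$ within a ratio $e^{\varepsilon/4}\le(1+\frac\varepsilon8)/(1-\frac\varepsilon8)$. By (4), the compression of $\Theta$ to such a window has norm at most $2\sqrt{9/8}\cdot100/\varepsilon+\frac12\le213/\varepsilon$. Since $\int\phi(\log H-vI)^2dv=I$, the same bound holds for $\bar\Theta$. We conclude that
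$$\|\Theta\|\le240/\varepsilon,\qquad\kappa:=\|H^{1/2}MH^{1/2}\|\le121/\varepsilon .\tag{19}$$

**Step 3: The second term of (16).** By (18) and $\operatorname{sech}^2+\tanh^2=1$,
$$HM+MH=\tfrac12Q^{\rm s}+\operatorname{sech}(u)\circ\Theta-\tfrac12\tanh(u)\circ Q^{\rm a}.$$
The first two summands contribute at most $(\frac12+240/\varepsilon)\Delta$. For the third, we use a weighted Cauchy–Schwarz inequality.

Since $Q^{\rm a}(Q^{\rm a})^\top=I-(Q^{\rm s})^2\preceq2(I-Q^{\rm s})$ and $\operatorname{tr}HQ=\operatorname{tr}H_sQ$,
$$\sum_{i,j}(h_i+h_j)(Q^{\rm a}_{ij})^2\le4\operatorname{tr}H_s(I-Q)\le4V(s).$$
Next, let $Y$ solve $HY+YH=\dot H$, and put $s_*=\min\{s,1-s\}$. We have $-H/(1-s)\preceq\dot H\preceq H/s$. Testing the equation on eigenvectors of $Y$ gives $\|Y\|\le1/(2s_*)$. Hence
$$\sum_{i,j}\frac{\dot H_{ij}^2}{h_i+h_j}=\langle\dot H,Y\rangle\le\frac{\Delta}{2s_*}.$$
Together, these bounds give
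$$\langle HM+MH,\dot H\rangle\le\Big(\frac12+\frac{240}\varepsilon\Big)\Delta+\sqrt{\frac{V(s)\,\Delta}{2s_*}}.\tag{20}$$

**Step 4: The third term of (16).** Return to the basis in which $D$ is diagonal. Let $e$ be its $j$-th vector, and put $m=d_jM_{jj}\ge0$. Since $(\Gamma-D^2)M=\delta M^2$, we have $MD^2M\preceq M\Gamma M$. Thus
$$m\le\|DMe\|\le\|HMe\|.$$
Let $P_\le$ and $P_>$ be the spectral projectors of $H$ for $[0,2d_j]$ and its complement. The low part satisfies
$$\|P_\le HMe\|\le\sqrt{2d_j}\,\|H^{1/2}M^{1/2}\|\,\|M^{1/2}e\|=\sqrt{2\kappa m}.$$
For the high part, (17) gives
$$(\Gamma-d_j^2I)Me=\tfrac12(HQ^\top e-QHe)+\delta M^2e .$$
We also have $\|He\|^2\le d_j^2+\delta\|M\|$, and
$$\|H^2(\Gamma-d_j^2I)^{-1}P_>\|\le\tfrac43,\qquad\|H(\Gamma-d_j^2I)^{-1}P_>\|\le\tfrac2{3d_j}.$$
Therefore $\|P_>HMe\|\le1+O(\delta)$. The error is uniform in $s$ and $j$, because $d_j\ge\xi$ and $\|M\|\le\kappa/\xi$. For small $\delta$, we get $m\le\sqrt{2\kappa m}+\frac32$, and hence
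$$d_jM_{jj}\le2\kappa+3\le245/\varepsilon .\tag{21}$$

**Step 5: Combine and conclude.** Equations (16), (20), and (21) show that, for almost every $s$,
$$V'(s)\le1223\,\Delta/\varepsilon+\sqrt{V(s)\Delta/(2s_*)}.$$
We have $\int_0^1(2s_*)^{-1/2}ds=2$. So $V_{\max}=\max_sV(s)$ satisfies $V_{\max}\le1223\Delta/\varepsilon+2\sqrt{V_{\max}\Delta}$. This gives $V_{\max}\le36^2\Delta/\varepsilon$ for all small $\delta$. Any limit point of minimizers of $J(1,\cdot)$ as $\delta\to0$ has both required properties. $\square$

### A.5 Proof of Theorem 1

(a) Write $B=U_1H^{1/2}$ and $A=H^{1/2}U_2^\top$ with $\|U_1\|,\|U_2\|\le1$. Let $\Pi$ project onto the last $p-k$ coordinates. Then
$$X-B_{[k]}A_{[k]}=U_1H^{1/2}\,\Pi\,H^{1/2}U_2^\top .$$
Its $j$-th singular value is at most $\lambda_j(H^{1/2}\Pi H^{1/2})=\lambda_j(\Pi H\Pi)$, and it vanishes for $j>p$. By (1) and (F1), $H\preceq(1+\varepsilon)\Sigma(X)$. Hence $\lambda_j(\Pi H\Pi)\le(1+\varepsilon)\sigma_{k+j}(X)$. The statement about norms follows from the Eckart–Young–Mirsky theorem.

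(b) Put $\Delta=\|X'-X\|_*$. By Lemma 1, the aligned pair is within distance $\sqrt{2\Delta}$ of $(B,A)$, and $\|\tilde H-H\|_*\le\Delta$. Apply Lemma 3 with $H_0=H$ and $H_1=\tilde H$. The rotation chosen by Algorithm 1 then satisfies
$$\|\tilde BQ-\tilde B\|_F^2+\|Q^\top\tilde A-\tilde A\|_F^2=4\operatorname{tr}\tilde H(I-Q)\le72^2\Delta/\varepsilon .$$
The output is balanced with Gram matrix $Q^\top\tilde HQ$, so it is $\varepsilon$-ordered. The triangle inequality and $(72+\sqrt2)^2\le5400$ complete the proof. $\square$

### A.6 Proof of Corollary 1

Theorem 1 applies in every round by induction. Part (a) follows from the triangle inequality, since a prefix moves no more than the full pair.

For (b), the representation in Section A.5 gives $\|B_{[k]}A_{[k]}\|_F\le\|H\|_F=\|X\|_F\le C_AC_B$. The regularized weight-space gradients thus have Frobenius norm at most $G_\lambda=G_f+2\lambda C_AC_B$. One local step moves $B_i$ by at most $\eta G_\lambda C_A$ and $A_i$ by at most $\eta G_\lambda C_B$. Since $\|ST\|_*\le\|S\|_F\|T\|_F$, it moves $B_iA_i$ by at most $\eta G_\lambda(C_A^2+C_B^2)$ in nuclear norm. Sum over the $\tau$ steps, average over clients, and apply Theorem 1(b). $\square$

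## B Lower Bounds

### B.1 Proof of Theorem 2

Let $\gamma=16\varepsilon$. The optimal rank-one error is $1$ for both matrices, so
$$\|b\|\,\|a\|\ge\|X\|_F-(1+\varepsilon)\ge\sqrt2\,(1+8\varepsilon)-(1+\varepsilon)\ge0.4 .$$
Put $u=b/\|b\|$. Then
$$(1+\varepsilon)^2\ge\|X\|_F^2-\|X^\top u\|^2\ge1+(2\gamma+\gamma^2)(1-u_1^2),$$
which gives $1-u_1^2\le1/16$. In the same way, $\|b'\|\,\|a'\|\ge0.4$, and $u'=b'/\|b'\|$ satisfies $1-(u_2')^2\le1/16$.

It follows that $|\langle u,u'\rangle|\le|u_1'|+(1-u_1^2)^{1/2}\le1/2$. Hence $\|b'-b\|^2\ge\frac12(\|b\|^2+\|b'\|^2)$, and the same holds for $a$ and $a'$. Adding the two bounds gives
$$\|b'-b\|^2+\|a'-a\|^2\ge\|b\|\,\|a\|+\|b'\|\,\|a'\|\ge0.8 .$$
Finally, $\|X'-X\|_*=32\varepsilon$. $\square$

### B.2 Proof of Theorem 3

Let $\mathcal D$ be the compact convex set of positive semidefinite matrices of trace one supported on the first $R+1$ coordinates. The uploads contain $p\ge R+1$ rank-one components in total. For $Y\in\mathcal D$ and $j\le R+1$, let the $j$-th component have column $\sqrt N\,Y^{1/2}e_j$, with the transpose as its row. Set all other components to zero. These uploads depend continuously on $Y$, and their ideal update is $Y$.

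(a) Let $(B(Y),A(Y))$ be the output. The map $u\mapsto A(uu^\top)u$ from the unit sphere of $\mathbb R^{R+1}$ to $\mathbb R^R$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $u$. For $Y=uu^\top$, we then have $B(Y)A(Y)u=0$. The error is at least $1=\|Y\|_F$, while the optimal error is zero.

(b) Let $\Phi(Y)$ be the output product, and consider the correspondence
$$Y\mapsto\{Y'\in\mathcal D:\Phi(Y)Y'=0\}.$$
Its values are nonempty because $\operatorname{rank}\Phi(Y)\le R$. They are convex, and the graph is closed. Kakutani's fixed-point theorem gives $Y\in\mathcal D$ with $\Phi(Y)Y=0$. Then $\langle\Phi(Y),Y\rangle=0$, so
$$\|\Phi(Y)-Y\|_F\ge\|Y\|_F\ge\sqrt{R+1}\,\sigma_{R+1}(Y).$$
This error is positive, and the optimal error is $\sigma_{R+1}(Y)$. The ratio is therefore at least $\sqrt{R+1}$.

Conversely, replace each singular value $\sigma_j$ of $X$ by $(\sigma_j-\sigma_{R+1})_+$, in the spirit of Frequent Directions (Liberty, 2013). This rule is continuous and has rank at most $R$. Its squared error is
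$$R\,\sigma_{R+1}^2+\sum_{j>R}\sigma_j^2\le(R+1)\sum_{j>R}\sigma_j^2.\qquad\square$$

## C Complexity Analysis

*Proof of Proposition 1.* Steps 1, 2, and 4 of Algorithm 1 cost $O(dp^2+p^3)$. We replace Step 3 by a local search along the path used in Lemma 3. Below, "poly" denotes a fixed polynomial in $p$, $1/\varepsilon$, and $1/\xi$, which may change from line to line.

Use the function $J$ of (15) with $H_0=H+\xi I$ and $H_1=\tilde H+\xi I$. The parameter $\delta=1/\text{poly}$ is specified below and is the same in all rounds. We maintain the invariant $J(0,I)\le\xi$, which holds initially.

For any $(s,Q)$, define $\Gamma,M,S,G$ as in Step 1 of Lemma 3. The gradient of $U\mapsto J(s,QU)$ on the orthogonal group at $U=I$ is
$$E=\tfrac12(G-G^\top)+[\Gamma,M].$$
Call $Q$ *settled* if $\|E\|_F\le\zeta$ and (4) holds with $200$ in place of $100$, where $\zeta=1/\text{poly}$ is at most $\xi$. It suffices to test the $p$ windows whose left endpoints are eigenvalues of $\Gamma$.

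**Settled points obey the estimates of Lemma 3.** Steps 2–4 of that proof use only (4) and (17). At a settled point, (17) has the additional term $E$. In (18), this changes $Q^{\rm a}$ by at most $\zeta/\xi$ in Frobenius norm. So (19)–(21) hold with larger absolute constants, with $J(s,Q)$ in place of $V(s)$, and with an additive error $\zeta\cdot\text{poly}$ in (20).

In particular, (19) gives $\|M\|=O(1/(\varepsilon\xi))$ independently of $\delta$. We can thus fix $\delta=1/\text{poly}$ so that (21) applies and, at every settled point,
$$\delta\|M\|\le\xi^2,\qquad\tfrac\delta2\|M\|_F^2\le\xi.\tag{22}$$

**Unsettled points can be improved by $1/\text{poly}$.** The gradient of $J$ is poly-Lipschitz. If $\|E\|_F>\zeta$, a gradient step therefore gives such an improvement.

Otherwise, some window fails the test. We have $G-E=\Gamma^{1/2}F$ with $\|F\|\le2$, and the pair $((G-E)/2,\,M/2)$ satisfies (3) exactly. Steps 1–3 of Lemma 2 use (2) only through (3), so they produce $x,z,\beta,\omega$ by linear algebra. All these quantities are at most poly in size. Also $\omega\ge1/\text{poly}$, since $1<h(1)\le\|z\|\omega$. We distinguish two cases, using a threshold $\beta_0$.

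- If $|\beta|\le\beta_0$, use the generator $K$ of Step 4. Now $[\Gamma,K]=-zx^\top-xz^\top+2\beta xx^\top$. The computation of that step shows that one of the rotations $e^{\pm\alpha K}$ changes $J$ by at most $-\alpha^2/\text{poly}+(\alpha^3+\beta_0+\zeta)\cdot\text{poly}$.
- If $|\beta|>\beta_0$, use the reflections of Step 5. By (14), $c\ge\beta_0/\text{poly}$. So $J$ changes by at most $-\beta_0^2/\text{poly}+\zeta\cdot\text{poly}$.

Choose $\alpha$, then $\beta_0$, then $\zeta$ to be sufficiently small inverse polynomials. In both cases $J$ decreases by $1/\text{poly}$. Since $0\le J\le\text{poly}$, a settled point is reached after polynomially many moves.

**Following the path.** Start from $Q=I$, and settle at $s=0,1/n,\dots,1$ in turn. The function $J$ has a poly-Lipschitz gradient in $(H_s,D_s)$, and $\|D_{s+1/n}-D_s\|_*\le2\Delta/n$. The first increment of $s$ raises $J$ by at most $\text{poly}/n$. Each later increment raises it by at most
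$$\frac1n\Big(O(\Delta/\varepsilon)+\sqrt{J\Delta/(2s_*)}+\zeta\cdot\text{poly}\Big)+\frac{\text{poly}}{n^2}.$$
Take $n=\text{poly}$ large and $\zeta$ small. Summing as in Step 5 of Lemma 3 gives $J(1,Q)=O(\Delta/\varepsilon+\xi)$. The movement bound then follows as in Section A.5.

At the final settled point, the second inequality in (22) restores the invariant for the next round. The first gives $\Gamma\preceq D^2+\xi^2I\preceq(D+\xi I)^2$. Taking square roots and removing the shift yields
$$Q^\top\tilde HQ\preceq(1+\varepsilon)\Sigma(X')+2\xi I .$$
The argument for Theorem 1(a) now gives the fidelity bound. $\square$
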